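# The law of an individual eigenvalue at a cusp: a Riemann-Hilbert approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of the individual eigenvalues next to a cusp of the density of states. The result holds for complex Hermitian Wigner-type matrices with bounded moments, non-degenerate entries and a locally bounded solution of the Dyson equation. The law is universal, and it is encoded in the generating function of a height function for the Pearcey process. Through a $2\times2$ Riemann-Hilbert problem we obtain a Tracy-Widom formula for this generating function in terms of two scalar functions. We also compute both tails of every limiting eigenvalue, including the multiplicative constants.

**Keywords:** Pearcey process, height function, Wigner-type matrices, Riemann-Hilbert problems, Tracy-Widom formula.

## 1 Introduction

An individual eigenvalue of a large Hermitian random matrix has Gaussian fluctuations in the bulk [Gu, LLS]. At a regular edge, the extreme eigenvalue follows the Tracy-Widom law [TW94, AEKS]. This law has a Painlevé representation, and its tails are known with their constants [DIK, BBD].

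For Wigner-type matrices, the only other singularity of the density is a cubic root cusp [AEK]. There the correlation functions converge to those of the Pearcey process. This was shown for Gaussian matrices with a source in [BH, TW06, BK, CP], and for Wigner-type and correlated matrices in [EKS, EHR]. Such convergence does not keep track of labels. It gives no limit for the last eigenvalue of the left band, which is the counterpart of the largest eigenvalue at an edge. That eigenvalue is known to fluctuate by at most $N^{-3/4+\varepsilon}$ [EKS, Corollary 2.7], and labelled eigenvalues are compared along Dyson Brownian motion in [CEKS]. To our knowledge, its law has not been identified in the literature.

The integrable theory of the Pearcey process concerns bounded sets [TW06, BC, DXZ, CM]. In particular, Chouteau [Ch] expressed the generating function of consecutive intervals with $d\ge2$ endpoints through two vectors $p,q$ of size $d$, which solve a third order system and a non linear heat equation. The simplest case $d=1$ is excluded, since a half-line contains infinitely many points. It occurs only in a formal computation of Kimura and Zahabi [KZ, Appendix A].

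We show that the case $d=1$ is the one which describes the individual eigenvalues. The number of points in a half-line has to be replaced by a height function, and the two halves of the Pearcey contour then carry different weights.

Let $\tau\in\mathbb R$ and $\theta_x(\mu)=\mu^4/4-\tau\mu^2/2-x\mu$. Let $\Sigma_+$ consist of the rays from $\infty e^{i\pi/4}$ to $1$ and from $1$ to $\infty e^{-i\pi/4}$. Put $\Sigma_-=-\Sigma_+$ and $\Sigma=\Sigma_-\cup\Sigma_+$, and orient $i\mathbb R$ upwards. The Pearcey process is the determinantal process with kernel
$$\frac1{(2\pi i)^2}\int_\Sigma\int_{i\mathbb R}\frac{e^{\theta_x(\mu)-\theta_y(\lambda)}}{\lambda-\mu}\,d\lambda\,d\mu .$$
For $s_1\le\dots\le s_d$ and $z_1,\dots,z_d\in\mathbb C^*$, set $Z_l=z_l\cdots z_d$ and $Z_{d+1}=1$. Define
$$\mathcal K(\mu,\mu')=\big(\chi_{\Sigma_-}(\mu)+Z_1^{-1}\chi_{\Sigma_+}(\mu)\big)\sum_{l=1}^d\frac{Z_l-Z_{l+1}}{(2\pi i)^2}\int_{i\mathbb R}\frac{e^{\theta_{s_l}(\mu)-\theta_{s_l}(\lambda)}}{(\lambda-\mu)(\lambda-\mu')}\,d\lambda, \tag{1.1}$$
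and let $F(\vec s,\tau;\vec z)=\det(1+\mathcal K)$ be the Fredholm series on $\Sigma$, with line element $d\mu$.

Our matrices are $H=A+W$, of size $N$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Here $A=\operatorname{diag}(A_i)$ is real and deterministic, and $W$ is Hermitian with independent centred entries $W_{ij}$, $i\le j$. Put $S_{ij}=\mathbb E|W_{ij}|^2$. For $\Im\omega>0$, the Dyson equation
$$-1/m_i=\omega-A_i+(Sm)_i$$
has a unique solution with all $\Im m_i>0$. The density of states is $\rho(E)=\pi^{-1}\Im\langle m(E+i0)\rangle$, where $\langle m\rangle=N^{-1}\sum m_i$. We make the following assumptions near a point $\mathfrak b=\mathfrak b_N$, with positive constants independent of $N$.

* **(A)** $|A_i|\le C$, and $\mathbb E|W_{ij}|^k\le C_kN^{-k/2}$ for all $k$.
* **(B)** $\mathbb EW_{ii}^2\ge c/N$, and for $i<j$ the covariance matrix of $(\Re W_{ij},\Im W_{ij})$ is at least $c/N$.
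* **(C)** $|m_i(\omega)|\le C$ for $|\Re\omega-\mathfrak b|\le c$.
* **(D)** For some $\gamma=\gamma_N\in[c,C]$, locally uniformly in $x$,
$$\frac{N^{1/4}}{\gamma}\,\rho\Big(\mathfrak b+\frac{x}{\gamma N^{3/4}}\Big)\longrightarrow\rho_\tau(x):=\frac1\pi\max\{\Im\mu:\mu^3-\tau\mu=x\}.$$

Conditions (A)–(C) are those of [EKS]. Condition (D) describes a cusp ($\tau=0$), a small gap ($\tau>0$) or a small minimum ($\tau<0$). The cusp index is
$$k_N=\#\{i:\Re m_i(\mathfrak b)<0\}.$$
If $\rho(\mathfrak b)=0$, then $k_N=N\int_{-\infty}^{\mathfrak b}\rho$. Indeed, the Dyson equation gives $\sum m_i=\partial_\omega(\sum\log m_i-\frac12m^TSm)$; integrate and take imaginary parts.

**Theorem 1.1.** *For each $\tau\in\mathbb R$ there is an increasing random sequence $(x_j)_{j\in\mathbb Z}$ whose points form the Pearcey process, and whose height function $h(s)=\max\{j:x_j\le s\}$ satisfies*
$$\mathbb E\prod_{l=1}^dz_l^{h(s_l)}=F(\vec s,\tau;\vec z). \tag{1.2}$$
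*Under (A)–(D), in the sense of finite dimensional distributions,*
$$\Big(\gamma N^{3/4}(\lambda_{k_N+j}-\mathfrak b)\Big)_{j\in\mathbb Z}\longrightarrow(x_j)_{j\in\mathbb Z}.$$
*In particular, with $d=1$,*
$$\lim_{N\to\infty}\mathbb P\Big(\gamma N^{3/4}(\lambda_{k_N+j}-\mathfrak b)>s\Big)=\frac1{2\pi i}\oint_{|z|=1/2}\frac{F(s,\tau;z)}{z^j(1-z)}\,dz .$$

**Theorem 1.2.** *Let $z>0$. Then $\partial_s^2\log F(s,\tau;z)=pq$ and*
$$F(s,\tau;z)=\exp\Big(-\frac14\int_\tau^\infty(t-\tau)\big(p_sq_s+p^2q^2-t\,pq\big)(s,t)\,dt\Big), \tag{1.3}$$
*where $p,q$ are defined by Riemann-Hilbert Problem 2.3 with $w_-=z-1$ and $w_+=1-1/z$. They are smooth on $\mathbb R^2$ and satisfy*
$$\begin{cases}p_{sss}+6pq\,p_s-\tau p_s+sp=0,\\ q_{sss}+6pq\,q_s-\tau q_s-sq=0,\end{cases}\qquad\begin{cases}p_\tau=-\frac12p_{ss}-p^2q,\\ q_\tau=\frac12q_{ss}+pq^2.\end{cases} \tag{1.4}$$
*As $\tau\to+\infty$ with $s$ fixed,*
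$$p=\sum_\pm\frac{w_\pm}{2\pi i}\int_{\Sigma_\pm}e^{\theta_s}d\mu+O(e^{-2\tau^2/5}),\qquad q=\frac1{2\pi i}\int_{i\mathbb R}e^{-\theta_s}d\mu+O(e^{-\tau^2/5}).$$

System (1.4) is that of [Ch] with $d=1$. In another real form it describes cusp caustics for the non linear Schrödinger equation [Su].

To state the tails, fix $\tau$ and take $s$ large. Let $a$ be the real root of $5a^3-\tau a=s$, and set
$$b=\sqrt{a^2-\tau/3},\qquad\kappa=b/a,\qquad\Lambda=ab^3 .$$
Let $\zeta_1<\zeta_2$ be the roots of $\kappa\zeta^2-3\zeta+\kappa$, and put
$$\mathsf A_i=\Lambda(\zeta_i^2+4)^{3/2}(1-\kappa\zeta_i/4),\qquad\mathsf B_i=\Lambda(\zeta_i^2+4)^{5/2}\sqrt{9-4\kappa^2}.$$
We write $\zeta_R$ for the Riemann zeta function.

**Theorem 1.3.** *Fix $\tau\in\mathbb R$ and $n\in\mathbb Z$. Let $i=1$ if $n\ge0$ and $i=2$ if $n<0$. Then $\mathbb P(x_{n+1}>s)=\mathbb P(x_{-n}<-s)$, and as $s\to+\infty$,*
$$\mathbb P(x_{n+1}>s)\sim\mathbb P(h(s)=n)\sim\frac{e^{\zeta_R'(-1)}\,e^{-6a^2b^6+\frac38b^8}}{\big(9b^6(4a^2+b^2)\big)^{1/24}}\cdot\frac{\prod_{k=0}^{|n|-1}k!}{(2\pi)^{|n|/2}}\cdot\frac{e^{n\mathsf A_i}}{\mathsf B_i^{\,n^2/2}} .$$

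**Remark 1.4.** At an exact cusp, the first eigenvalue of the right band therefore satisfies
$$\mathbb P(x_1>s)\sim e^{\zeta_R'(-1)}\,\sigma^{-1/24}e^{-\sigma/8},\qquad\sigma=45\,(s/5)^{8/3}.$$

Section 2 constructs $h$ from Gaussian matrices and introduces the Riemann-Hilbert problem. Sections 3 and 4 prove Theorems 1.2 and 1.3. Section 5 treats Wigner-type matrices and completes the proof of Theorem 1.1. Two computations are placed in the Appendix.

## 2 From the height function to a Riemann-Hilbert problem

### The GUE with a source

Let $V$ be an $N\times N$ GUE matrix with $\mathbb E|V_{ij}|^2=1$. For $T>0$, $\ell\in\mathbb R$ and non-zero reals $\beta_j$, put
$$X=\sqrt T\,V-T\operatorname{diag}(\beta_j)-\ell,\qquad h_X(s)=\#\{\text{eigenvalues of }X\le s\}-\#\{j:\beta_j>0\},$$
$$g_x(\mu)=\tfrac T2\mu^2+(x+\ell)\mu,\qquad\Pi(\mu)=\prod_j(1-\mu/\beta_j),\qquad\theta^X_x=-g_x-\log\Pi .$$

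**Proposition 2.1.** *The expectation $\mathbb E\prod z_l^{h_X(s_l)}$ is the determinant of (1.1), with $\theta$ replaced by $\theta^X$, and with $\Sigma_\pm$ replaced by positively oriented loops in $\{\pm\Re\mu>0\}$ around the $\beta_j$ of sign $\pm$.*

*Proof.* By continuity we may assume that the $\beta_j$ are distinct. Let $L_k(\lambda)=\Pi(\lambda)/((\lambda-\beta_k)\Pi'(\beta_k))$, and let $\mathcal N$ be a standard Gaussian variable. Define
$$\phi_j(x)=\frac{e^{-(x+\ell+T\beta_j)^2/2T}}{\sqrt{2\pi T}},\qquad\psi_k(x)=\mathbb E\,L_k\Big(-\frac{x+\ell}T+\frac{i\mathcal N}{\sqrt T}\Big).$$
The mean value property gives $\int\phi_j\psi_k=L_k(\beta_j)=\delta_{jk}$. The $\psi_k$ span the polynomials of degree less than $N$, so the eigenvalue density of $X$ is $\frac1{N!}\det\phi_j(y_i)\det\psi_k(y_i)$. Moving the line of integration in $\psi_k$ gives
$$\phi_j(x)\psi_k(x)=\frac1{2\pi i}\int_{i\mathbb R}L_k(\lambda)e^{g_x(\lambda)-g_x(\beta_j)}d\lambda .$$
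Integrate over $x<s$ if $\beta_j<0$, and over $x>s$ if $\beta_j>0$. In both cases we obtain
$$\int_{-\infty}^s\phi_j\psi_k=\delta_{jk}\mathbf 1_{\beta_j>0}+B_{jk}(s),\qquad B_{jk}(s)=\frac1{2\pi i}\int_{i\mathbb R}L_k(\lambda)\frac{e^{g_s(\lambda)-g_s(\beta_j)}}{\lambda-\beta_j}d\lambda .$$
Apply Andréief's identity to the function $\prod_lz_l^{\mathbf 1_{x\le s_l}}=1+\sum_l(Z_l-Z_{l+1})\mathbf 1_{x\le s_l}$. Then divide each row with $\beta_j>0$ by $Z_1$. This yields
$$\mathbb E\prod_lz_l^{h_X(s_l)}=\det\Big(\delta_{jk}+Z_1^{-\mathbf 1_{\beta_j>0}}\sum_l(Z_l-Z_{l+1})B_{jk}(s_l)\Big).$$
A diagonal conjugation replaces $\Pi'(\beta_k)$ by $\Pi'(\beta_j)$. The residue of $e^{\theta_s^X}$ at $\beta_j$ is $e^{-g_s(\beta_j)}/\Pi'(\beta_j)$. Hence the expansion in principal minors is the stated Fredholm series, evaluated by residues. ∎

**Proposition 2.2.** *Suppose that $cN^{1/4}\le|\beta_j|\le CN^{1/4}$ and that $\theta^X_0\to\theta_0$ locally uniformly as $N\to\infty$. Then $\mathbb E\prod z_l^{h_X(s_l)}\to F(\vec s,\tau;\vec z)$.*

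*Proof.* Up to a quadratic polynomial with bounded coefficients, $\theta_{s_l}^X$ equals
$$\vartheta(\mu)=-\sum_j\Big(\log\big(1-\tfrac\mu{\beta_j}\big)+\tfrac\mu{\beta_j}+\tfrac{\mu^2}{2\beta_j^2}\Big).$$
Moreover $\sum\beta_j^{-3}\to0$ and $\sum\beta_j^{-4}\to1$. On the imaginary axis,
$$\Re\vartheta(iy)=\tfrac12\sum_j\big(y^2/\beta_j^2-\log(1+y^2/\beta_j^2)\big)\ge c\min(y^4,\sqrt Ny^2).$$
So $e^{-\theta^X_{s_l}}\to e^{-\theta_{s_l}}$ in $L^1(i\mathbb R)$. For small fixed $\delta$, Taylor's formula gives $\Re\vartheta\le C-|\mu|^4/8$ on $\Sigma\cap\{|\Re\mu|\le\delta N^{1/4}\}$.

We close these two arcs with Biane's curve, which is also used in [CP]. Let
$$v(x)=\inf\Big\{y\ge0:\sum|\beta_j-x-iy|^{-2}\le\sum\beta_j^{-2}\Big\}.$$
Since $\partial_y\Re\vartheta=y(\sum\beta_j^{-2}-\sum|\beta_j-x-iy|^{-2})$, the function $\Re\vartheta$ decreases when one moves vertically towards the graph of $v$ in the upper half-plane. By [Bi], $\vartheta'(x+iv(x))$ is real and decreasing in $x$. It vanishes at $x=0$, so $\Re\vartheta$ decreases along the graph as $|x|$ grows.

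From the upper end of each arc, go vertically to the graph. Follow it up to $|x|=C'N^{1/4}$, where $v=0$, and complete the loop by conjugation. As $v(\beta_j)>0$, these loops surround the required poles. Each horizontal line $y>0$ meets the graph at most $2N$ times, so the added pieces have length $O(N^{5/4})$. On them $|e^{\theta^X_{s_l}}|\le e^{-cN}$.

The loops stay at distance at least $1$ from $i\mathbb R$. Hadamard's inequality and dominated convergence now allow us to take the limit in the Fredholm series. ∎

The hypotheses hold for $N$ even, $\ell=0$, $T=\sqrt N+\tau$, and $\beta_j=\pm N^{1/4}$ in equal numbers. By Lévy's theorem, there is therefore an integer-valued non-decreasing process $h$ satisfying (1.2). It is continuous in probability, because $F$ is continuous in $\vec s$. We take its right-continuous version and set $x_j=\inf\{s:h(s)\ge j\}$.

The eigenvalues of this example converge to the Pearcey process [TW06, BK], so $dh$ is that process. The symmetry of the example shows that $x_j$ and $-x_{1-j}$ have the same law. Section 4 will show that the $x_j$ are finite.

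### The Riemann-Hilbert problem

Now take $d=1$ and write $\theta=\theta_s$. Let $w$ be equal to constants $w_\pm$ on $\Sigma_\pm$, and define
$$D(w_-,w_+)=\det(1+wM),\qquad M(\mu,\mu')=\frac{e^{(\theta(\mu)+\theta(\mu'))/2}}{(2\pi i)^2}\int_{i\mathbb R}\frac{e^{-\theta(\lambda)}\,d\lambda}{(\lambda-\mu)(\lambda-\mu')}.$$
Thus $F(s,\tau;z)=D(z-1,1-1/z)$. As in [BC, Ch], a Schur complement gives $D=\det(1-\mathbb K)$, where $\mathbb K$ acts on $L^2(\Sigma\cup i\mathbb R)$ with kernel $f(u)^Tg(v)/(u-v)$ and
$$f=\frac1{2\pi i}\begin{pmatrix}we^{\theta/2}\chi_\Sigma\\ e^{-\theta/2}\chi_{i\mathbb R}\end{pmatrix},\qquad g=\begin{pmatrix}e^{-\theta/2}\chi_{i\mathbb R}\\ e^{\theta/2}\chi_\Sigma\end{pmatrix}.$$

**Riemann-Hilbert Problem 2.3.** Find a $2\times2$ matrix function $\Gamma$ such that:

* $\Gamma$ is analytic off $\Sigma\cup i\mathbb R$, with continuous boundary values $\Gamma_+$ (left) and $\Gamma_-$ (right);
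* $\Gamma_+=\Gamma_-\begin{pmatrix}1&-we^{\theta}\chi_\Sigma\\-e^{-\theta}\chi_{i\mathbb R}&1\end{pmatrix}$;
* $\Gamma=I+\Gamma_1/\mu+O(\mu^{-2})$ at infinity.

We set $p=(\Gamma_1)_{12}$, $q=(\Gamma_1)_{21}$ and $\Psi=\Gamma e^{\theta\sigma_3/2}$, where $\sigma_1,\sigma_3$ denote the Pauli matrices. The jumps of $\Psi$ are constant.

By the theory of integrable operators [IIKS, DIZ, BC], the problem is solvable if and only if $D\ne0$. The solution is then unique, has determinant one, and has a full expansion at infinity. Moreover $(1-\mathbb K)^{-1}-1$ has kernel
$$\mathcal R(u,v)=\frac{g(v)^T\Gamma(v)^{-1}\Gamma(u)f(u)}{u-v}.$$
Below, $[\mu^k]$ denotes the coefficient of $\mu^k$ at infinity.

**Lemma 2.4.** *Assume $D(w)\ne0$.*

*(i) For any derivative $\partial$ in the parameters $(s,\tau)$,*
$$\partial\log D=[\mu^{-1}]\,(\Gamma^{-1}\Gamma')_{11}\,\partial\theta .$$

*(ii) Let $Y$ be the first column of $\Psi$. For any constants $\tilde w_\pm$,*
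$$\frac{D(w+\tilde w)}{D(w)}=\det(1+\tilde w\mathcal L)_{L^2(\Sigma)},\qquad\mathcal L(\mu,\mu')=\frac{\det(Y(\mu),Y(\mu'))}{2\pi i\,(\mu-\mu')}.$$

*Proof.* (i) Jacobi's formula gives $\partial\log D=-\int(\chi_\Sigma-\chi_{i\mathbb R})\,\partial\theta(u)\,\mathcal R(u,u)\,du$. On the diagonal,
$$2\pi i\,\mathcal R=we^\theta(\Gamma^{-1}\Gamma')_{21}\chi_\Sigma+e^{-\theta}(\Gamma^{-1}\Gamma')_{12}\chi_{i\mathbb R}.$$
By the jump relation, $2\pi i(\chi_\Sigma-\chi_{i\mathbb R})\mathcal R$ is the additive jump of $(\Gamma^{-1}\Gamma')_{11}$. Write this last function as the Cauchy transform of its jump and expand at infinity.

(ii) The ratio equals $\det(1+\tilde wM(1+wM)^{-1})$. The $\Sigma\times\Sigma$ block of $\mathcal R$ is $-wM(1+wM)^{-1}$, and the formula for $\mathcal R$ shows that it is also $-w\mathcal L$. This proves the claim when $w_-w_+\ne0$. The general case follows by continuity. ∎

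## 3 The Lax equations and proof of Theorem 1.2

For $z>0$ we have $F=\mathbb Ez^{h(s)}>0$. Hence $\Gamma$ exists and is smooth for all real $(s,\tau)$. The equations come from the Lax pair argument of [Ch], which we arrange so that it also gives (1.3). Consider the series
$$\mathcal P=\Gamma\begin{pmatrix}1&0\\0&0\end{pmatrix}\Gamma^{-1}=\sum_{k\ge0}\mathcal P_k\mu^{-k}=\begin{pmatrix}1+\mathsf r&-\mathsf p\\ \mathsf q&-\mathsf r\end{pmatrix},\qquad\mathsf r(1+\mathsf r)=\mathsf p\mathsf q .$$
Since $\Psi$ has constant jumps, $\Psi_s\Psi^{-1}$, $\Psi_\tau\Psi^{-1}$ and $\Psi'\Psi^{-1}$ are polynomials in $\mu$. Writing $(\cdot)_{<0}$ for the part with negative powers, this means
$$\Gamma_s\Gamma^{-1}=(\mu\mathcal P)_{<0},\qquad\Gamma_\tau\Gamma^{-1}=\tfrac12(\mu^2\mathcal P)_{<0},\qquad\Gamma'\Gamma^{-1}=-(\theta'\mathcal P)_{<0}. \tag{3.1}$$
The first relation gives $\mathcal P_s=-[\mu\mathcal P_0+\mathcal P_1,\mathcal P]$. Its off-diagonal entries read
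$$\mu\mathsf p=-\mathsf p_s+p(1+2\mathsf r),\qquad\mu\mathsf q=\mathsf q_s+q(1+2\mathsf r).$$
These determine the coefficients recursively:

| $k$ | $\mathsf p_k$ | $\mathsf q_k$ |
|---|---|---|
| 1 | $p$ | $q$ |
| 2 | $-p_s$ | $q_s$ |
| 3 | $p_{ss}+2p^2q$ | $q_{ss}+2pq^2$ |
| 4 | $-p_{sss}-6pqp_s$ | $q_{sss}+6pqq_s$ |

with
$$\mathsf r_1=0,\quad\mathsf r_2=pq,\quad\mathsf r_3=pq_s-p_sq,\quad\mathsf r_4=p\mathsf q_3+q\mathsf p_3-p_sq_s-p^2q^2 .$$
The coefficients of $\mu^{-1}$ in (3.1) are
$$\partial_s\Gamma_1=\mathcal P_2,\qquad\partial_\tau\Gamma_1=\tfrac12\mathcal P_3,\qquad\mathcal P_4=\tau\mathcal P_2+s\mathcal P_1 .$$
They contain (1.4) and the identity $\mathsf r_4=\tau pq$.

Let $u=\log F$. Lemma 2.4(i) gives $u_s=(\Gamma_1)_{11}$, so $u_{ss}=pq$. It also gives $u_\tau=-\frac12[\mu^{-3}](\Gamma^{-1}\Gamma')_{11}$. Since $\partial_\tau(\Gamma^{-1}\Gamma')_{11}=\operatorname{Tr}\big(\mathcal P\,(\Gamma_\tau\Gamma^{-1})'\big)$, we find
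$$u_{\tau\tau}=\tfrac14\operatorname{Tr}(2\mathcal P_0\mathcal P_4+\mathcal P_1\mathcal P_3)=\tfrac14(2\mathsf r_4-p\mathsf q_3-q\mathsf p_3)=\tfrac14(\tau pq-p_sq_s-p^2q^2). \tag{3.2}$$

For large $\tau$, move $\Sigma$ to the hyperbola $\mu^2=\tau+iy$, $y\in\mathbb R$. There $\theta_0=-(\tau^2+y^2)/4$. For each $k$, the $L^1$ norm of $\mu^ke^\theta$ on the hyperbola is thus $O(e^{-\tau^2/5})$, while that of $\mu^ke^{-\theta}$ on $i\mathbb R$ is $O(1)$. The Fredholm series shows that $u$ and $u_\tau$ are $O(e^{-\tau^2/5})$. Integrating (3.2) twice from $+\infty$ gives (1.3).

Finally, expand $\Gamma_1=\int((1-\mathbb K)^{-1}f)\,g^T$ in a Neumann series, whose integrations alternate between the two contours. The same bounds give the asymptotics of $p$ and $q$. ∎

## 4 Asymptotic analysis and proof of Theorem 1.3

We first analyse the single determinant $D_0=D(-1,0)$. Lemma 2.4(ii) will then give all the coefficients of $F$. To find the constant we must let $\tau$ vary as well, so we parametrize
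$$s=2a^3+3ab^2,\qquad\tau=3(a^2-b^2),\qquad\kappa=b/a\in(0,2],\qquad\Lambda=ab^3,$$
with $a,b>0$. This agrees with the notation of the introduction. With $\mu=-a+b\zeta$,
$$\theta(\mu)-\theta(-a)=\Lambda\big(\tfrac\kappa4\zeta^4-\zeta^3+\tfrac{3\kappa}2\zeta^2-6\zeta\big). \tag{4.1}$$
Let $r=\sqrt{\zeta^2+4}\sim\zeta$, with cut $[-2i,2i]$, and let $\varphi=\Lambda r^3(\kappa\zeta/4-1)$. Then
$$\varphi'=\Lambda r(\kappa\zeta^2-3\zeta+\kappa),\qquad\varphi-\theta=\text{const}-\Lambda(6\zeta^{-1}+\kappa\zeta^{-2})+O(\zeta^{-3}). \tag{4.2}$$

### The determinant $D_0$

**Proposition 4.1.** *As $\Lambda\to\infty$, uniformly in $0<\kappa\le2$, we have $\log D_0=\mathcal G+\zeta_R'(-1)+o(1)$, where*
$$\mathcal G=-6a^2b^6+\tfrac38b^8-\tfrac1{24}\log\big(9b^6(4a^2+b^2)\big).$$

*Proof.* We use the steepest descent method of [DZ].

*Step 1: contours.* In the $\zeta$-plane, deform both $i\mathbb R$ and $\Sigma_-$ so that they run upwards along $[-2i,2i]$. Outside this segment, the first follows the rays $\pm2i+\mathbb R_+e^{\pm5\pi i/12}$ and the second follows the rays $\pm2i+\mathbb R_+e^{\pm3\pi i/4}$.

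Put $U=e^{c_0\sigma_3}\Psi e^{-\varphi\sigma_3/2}$, with $c_0$ chosen so that $U(\infty)=I$. Its jumps on the first rays, the second rays and the segment are respectively
$$\begin{pmatrix}1&0\\-e^{-\varphi}&1\end{pmatrix},\qquad\begin{pmatrix}1&e^{\varphi}\\0&1\end{pmatrix},\qquad\begin{pmatrix}e^{\varphi_-}&1\\-1&0\end{pmatrix}.$$
On the segment, $\Re\varphi_-=-\Lambda|r|^3$. On the upper ray of angle $\alpha$,
$$\arg\varphi=\tfrac32\alpha+\tfrac32\arg(\zeta+2i)+\arg(\zeta-4/\kappa).$$
Here $\arg(\zeta+2i)$ lies between $\alpha$ and $\pi/2$, and $\arg(\zeta-4/\kappa)\in[\alpha,\pi]$. Therefore
$$\arg\varphi\in[\tfrac{5\pi}3,\tfrac{19\pi}8]\ \text{ for }\alpha=\tfrac{5\pi}{12},\qquad\arg\varphi\in[\tfrac{21\pi}8,\tfrac{13\pi}4]\ \text{ for }\alpha=\tfrac{3\pi}4. \tag{4.3}$$
The lower rays follow by symmetry. Outside small fixed discs around $\pm2i$, all the exponentials in the jumps are thus $O(e^{-c\Lambda(1+|\zeta|^3)})$, uniformly in $\kappa$.

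*Step 2: parametrices.* The jump $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on the segment is solved by
$$U_\infty=\begin{pmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{pmatrix},\qquad\psi=-\tfrac12\arctan\tfrac2\zeta .$$
It satisfies $(U_\infty^{-1}U_\infty')_{11}=0$ and
$$U_\infty\sigma_3U_\infty^{-1}=\frac{\zeta\sigma_3+2\sigma_1}r,\qquad U_\infty\sigma_1U_\infty^{-1}=\frac{\zeta\sigma_1-2\sigma_3}r. \tag{4.4}$$
In the discs around $\pm2i$ we use the Airy parametrix $P$ of Appendix 6.1. On their boundaries,
$$PU_\infty^{-1}=I+\Delta+O(\Lambda^{-2}),\qquad\Delta=-\frac{(\zeta\mp12i)\sigma_3+(2\pm6i\zeta)\sigma_1}{9\Lambda(\zeta^2+4)^2(\kappa\zeta-4)}. \tag{4.5}$$
For large $\Lambda$, the small norm theorem gives a solution of the form $U=RU_\infty$ outside the discs and $U=RP$ inside, with $R=I+O(\Lambda^{-1})$. In particular $D_0\neq0$.

Up to $O(\Lambda^{-2})$, each coefficient of $R-I$ at infinity is that of $R^{(1)}$, the sum of the principal parts of $\Delta$ at $\pm2i$. The jumps are analytic, so the contours can be moved slightly. Hence $U$ and $U'$ are $O(\Lambda^C)$ uniformly up to the contours.

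*Step 3: the derivative.* At fixed $a$ and $\mu$, we have $b\partial_b\theta=\Lambda(3\kappa\zeta^2-12\zeta)+\text{const}$. Also
$$(\Gamma^{-1}\partial_\zeta\Gamma)_{11}=\tfrac12\partial_\zeta(\varphi-\theta)+(U^{-1}U')_{11}.$$
Insert this in Lemma 2.4(i). By (4.2), the first term contributes $\Lambda^2(3\kappa^2-36)$. The second is computed in Appendix 6.2. The result is
$$b\partial_b\log D_0=\Lambda^2(3\kappa^2-36)-\frac{\kappa^2+3}{3(\kappa^2+4)}+O(\Lambda^{-1})=b\partial_b\mathcal G+O(\Lambda^{-1}). \tag{4.6}$$
Fix a large $\Lambda_0$ and define $b_0$ by $ab_0^3=\Lambda_0$. Since $db/b=d\Lambda/(3\Lambda)$, integration gives
$$(\log D_0-\mathcal G)(a,b)=(\log D_0-\mathcal G)(a,b_0)+O(\Lambda_0^{-1}). \tag{4.7}$$

*Step 4: the constant.* As $\Lambda\to\infty$ we have $a\to\infty$, so $b_0/a\to0$. At $(a,b_0)$, the phase (4.1) therefore tends to $-\Lambda_0(\zeta^3+6\zeta)$. In the Fredholm series of $D_0$, use the contours $1+\mathbb R_+e^{\pm5\pi i/12}$ and $-1+\mathbb R_+e^{\pm3\pi i/4}$. On them both the cubic and the quartic terms give decay, so dominated convergence applies.

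In the limit, write $(\lambda-\zeta)^{-1}=\int_0^\infty e^{-x(\lambda-\zeta)}dx$. After rescaling, the determinant becomes $\det(1-\mathsf H^2)_{L^2(0,\infty)}$, where
$$\mathsf H(x,y)=\operatorname{Ai}(x+y-t),\qquad t^3=72\Lambda_0^2 .$$
This is the Tracy-Widom distribution $F_{\rm GUE}(-t)$. By [DIK, BBD], as $t\to\infty$,
$$\log F_{\rm GUE}(-t)=-\tfrac{t^3}{12}-\tfrac18\log t+\tfrac1{24}\log2+\zeta_R'(-1)+o(1).$$
The first three terms add up to $-6\Lambda_0^2-\frac1{24}\log(36\Lambda_0^2)$, which is the limit of $\mathcal G(a,b_0)$. Let $\Lambda\to\infty$ and then $\Lambda_0\to\infty$ in (4.7). ∎

### Proof of Theorem 1.3

Now $\tau$ is fixed, so $\kappa\to1$. By (4.2), $\varphi$ has a local maximum $-\mathsf A_1$ at $\zeta_1$ and a local minimum $-\mathsf A_2$ at $\zeta_2$ on the positive axis. Both $\mathsf A_1$ and $\mathsf A_2-\mathsf A_1$ are at least $c\Lambda$. Lemma 2.4(ii) gives
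$$\frac{F(s,\tau;z)}{D_0}=\sum_{k,l\ge0}I_{kl}\,z^k(1-z^{-1})^l,\qquad I_{kl}=\frac1{k!\,l!}\int_{\Sigma_-^k\times\Sigma_+^l}\det\big(\mathcal L(\mu_i,\mu_j)\big)\prod d\mu_i . \tag{4.8}$$

*Contours.* The function $\varphi$ has no critical point in the open first quadrant. On the boundary of this quadrant, it is real only on the real axis and at $2i$. A curve $\Im\varphi=0$ can meet the real axis only at a critical point. It follows that the steepest ascent path from $\zeta_1$ ends at $2i$, and that the steepest descent path from $\zeta_2$ goes to $\infty e^{i\pi/4}$. The two paths are disjoint. They avoid the first rays of Step 1, because $\varphi<0$ along them.

Let $\mathcal C_+$ be the second path together with its conjugate. Let $\mathcal C_-$ consist of the arc from $-2i$ to $2i$ formed by the first path and its conjugate, together with the second rays.

The restrictions of $Y$ to the two sides of $i\mathbb R$ extend to entire functions. On the right side, the extension from the left equals $\Psi(e_1-e_2)$. We may therefore move $\Sigma_\pm$ to $\mathcal C_\pm$ in (4.8).

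Put $\phi=-\varphi$ on the arc and $\phi=\varphi$ elsewhere. Then $e^{c_0\sigma_3}Y=e^{\phi/2}y$, where $y=e^\varphi Ue_1-Ue_2$ on the arc and $y=Ue_1$ elsewhere. In the variable $\zeta$, the kernel $\mathcal L$ is conjugate to
$$\frac{e^{\phi(\zeta)}}{2\pi i}\,\mathsf k(\zeta,\zeta'),\qquad\mathsf k(\zeta,\zeta')=\frac{\det(y(\zeta),y(\zeta'))}{\zeta-\zeta'}.$$
By Step 2, $y$ is bounded and Lipschitz on each contour, with constants $O(\Lambda^C)$. Hence $\mathsf k=O(\Lambda^{C})$, and Hadamard's inequality gives
$$|I_{kl}|\le\Lambda^{C(k+l)}e^{k\mathsf A_1-l\mathsf A_2}. \tag{4.9}$$

*The leading terms.* In a fixed complex neighbourhood of either saddle $\zeta_i$, we have $\mathsf k=\mathsf k_0+O(\Lambda^{-1})$. With $\zeta=\nu-1/\nu$ and $r=\nu+1/\nu$,
$$\mathsf k_0(\zeta,\zeta')=\frac{\sin(\psi(\zeta)-\psi(\zeta'))}{\zeta-\zeta'}=\frac{\sqrt{(d\nu/d\zeta)(d\nu'/d\zeta')}}{1+\nu\nu'} .$$
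An $n\times n$ determinant of $\mathsf k$, divided by the squared Vandermonde determinant, is analytic. So it converges locally uniformly to the same expression for $\mathsf k_0$. By Cauchy's determinant formula, the latter equals $(-1)^{n(n-1)/2}r(\zeta_i)^{-2n^2}$ when all the variables are at $\zeta_i$.

The contours cross the saddles vertically, upwards for $\mathcal C_-$ and downwards for $\mathcal C_+$. Also $r(\zeta_i)^4\phi''(\zeta_i)=\mathsf B_i$. Laplace's method and Mehta's integral
$$\frac1{n!}\int_{\mathbb R^n}\prod_{j<k}(t_j-t_k)^2e^{-|t|^2/2}dt=(2\pi)^{n/2}\prod_{k<n}k!$$
give, for fixed $n\ge0$,
$$I_{n0}\sim\frac{\prod_{k<n}k!}{(2\pi)^{n/2}}\frac{e^{n\mathsf A_1}}{\mathsf B_1^{n^2/2}},\qquad(-1)^nI_{0n}\sim\frac{\prod_{k<n}k!}{(2\pi)^{n/2}}\frac{e^{-n\mathsf A_2}}{\mathsf B_2^{n^2/2}}. \tag{4.10}$$

*Conclusion.* For $n\in\mathbb Z$, the coefficient of $z^n$ in (4.8) is
$$\frac{\mathbb P(h(s)=n)}{D_0}=\sum_{l\ge j\ge\max(0,-n)}(-1)^j\binom ljI_{n+j,\,l}.$$
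The exponent in (4.9) is here $n\mathsf A_1-j(\mathsf A_2-\mathsf A_1)-(l-j)\mathsf A_2$. So the term $l=j=\max(0,-n)$ dominates the sum of the others, and (4.10) evaluates it. The same bound, summed over smaller values of $n$, gives $\mathbb P(h(s)<n)=o(\mathbb P(h(s)=n))$. Since $\{x_{n+1}>s\}=\{h(s)\le n\}$, Proposition 4.1 finishes the proof. In particular all the $x_j$ are almost surely finite. ∎

## 5 Wigner-type matrices and proof of Theorem 1.1

Set
$$h_N(s)=\#\{i:\gamma N^{3/4}(\lambda_i-\mathfrak b)\le s\}-k_N .$$
It remains to show that $h_N\to h$ in finite dimensional distributions.

Let $\mathsf m=\Re m(\mathfrak b)$. Near $\mathfrak b$, the function $m$ is $1/3$-Hölder continuous, uniformly in $N$ [AEK, Propositions 2.4 and 4.7]. The Dyson equation gives
$$\Im m=|m|^2(\Im\omega+S\Im m). \tag{5.1}$$
Together with (A), (C) and (D), these facts imply
$$c\le|\mathsf m_i|\le C,\qquad\|m(\omega)-\mathsf m\|_\infty\le C\big(N^{-1/4}+|\omega-\mathfrak b|^{1/3}\big). \tag{5.2}$$

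Write $G(\omega)=(H-\omega)^{-1}$. We use two consequences of the local law [EKS, Theorem 2.5 and Corollary 2.8]. For fixed $\varepsilon,\delta>0$, each holds with probability $1-O(N^{-K})$ for every $K$.

* **(L1)** Assume (A)–(D). If $E=\mathfrak b+O(N^{-3/4})$ and $x,y$ are deterministic unit vectors, then
$$\big|\langle x,(G(E+iN^{-3/4+\varepsilon})-\operatorname{diag}\mathsf m)y\rangle\big|\le N^{-1/4+\varepsilon}.$$
* **(L2)** Assume (A), (B) and $\operatorname{dist}(E,\operatorname{supp}\rho)\ge\delta$, with $E$ bounded. Then there is no eigenvalue within $\delta/2$ of $E$, and $|\operatorname{Tr}G(\omega)-N\langle m(\omega)\rangle|\le N^\varepsilon$ for $|\omega-E|\le\delta/4$.

For (L1) we used (5.2) and the fact that, by (D), the fluctuation scale of [EKS] is $O(N^{-3/4})$. In (L2), condition (C) is automatic, since $|m_i(\omega)|\le1/\operatorname{dist}(\omega,\operatorname{supp}\rho)$.

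### Gaussian entries

**Proposition 5.1.** *If (A)–(D) hold and $W$ is Gaussian, then $h_N\to h$.*

*Proof.* By (B), for a small fixed $t>0$ we can write $H=\hat H+\sqrt{t/N}\,V$. Here $\hat H=A+\hat W$ is independent of $V$, satisfies (A) and (B), and has variances $\hat S_{ij}=S_{ij}-t/N$. Put $\xi_0=\mathfrak b+t\langle\mathsf m\rangle$.

*Step 1: $\hat H$ has a gap at $\xi_0$, with $k_N$ eigenvalues below it.* Following the interpolation idea of [AEKS], consider
$$\hat H_\alpha=A-(1-\alpha)\operatorname{diag}(\hat S\mathsf m)+\sqrt\alpha\,\hat W,\qquad0\le\alpha\le1 .$$
For every $\alpha$, the vector $\mathsf m$ solves the Dyson equation of $\hat H_\alpha$ at $\xi_0$ up to $O(N^{-1/4})$.

By (5.1) and the Perron-Frobenius theorem, the matrix $(|m_i|S_{ij}|m_j|)$ has norm at most $1$. Since $\hat S_{ij}\le(1-c)S_{ij}$, the matrix $(|\mathsf m_i|\hat S_{ij}|\mathsf m_j|)$ has norm at most $1-c$. Thus $(1-\alpha\mathsf m^2\hat S)^{-1}$ has non-negative entries and is bounded on $\ell^2$. As $\hat S_{ij}\le C/N$, it is also bounded on $\ell^\infty$.

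The implicit function theorem now gives a bounded analytic solution $\tilde m$ on a disc $|\omega-\xi_0|<\delta$, real on the real axis, with $\delta$ independent of $\alpha$ and $N$. At $\xi_0$, entrywise,
$$\tilde m'=(1-\alpha\tilde m^2\hat S)^{-1}\tilde m^2\ge c .$$
After decreasing $\delta$, we get $\Im\tilde m>0$ in the upper half-disc. By uniqueness, $\tilde m$ is the solution of the Dyson equation. So the density of states of $\hat H_\alpha$ vanishes on $(\xi_0-\delta,\xi_0+\delta)$.

Apply (L2) on a fixed fine grid of values $\alpha>0$, and use $\|\hat H_\alpha-\hat H_{\alpha'}\|\le C|\alpha-\alpha'|^{1/2}$. With probability tending to one, no eigenvalue crosses $\xi_0$ as $\alpha$ varies. Finally $\hat H_0-\xi_0=\operatorname{diag}(1/\mathsf m)+o(1)$ has exactly $k_N$ negative eigenvalues.

*Step 2: the phase.* Let $\hat m,\hat\rho$ be associated with $\hat H$. Put $\Phi(\omega)=\omega-t\langle\hat m(\omega)\rangle$ and $\Omega(\omega)=\omega+t\langle m(\omega)\rangle$. Uniqueness gives $m=\hat m\circ\Omega$, so $\Phi\circ\Omega$ is the identity. Let $\epsilon_N=\gamma tN^{-1/4}$ and
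$$\Phi_N(\mu)=\gamma N^{3/4}\big(\Phi(\xi_0-\epsilon_N\mu)-\mathfrak b\big).$$
By Step 1, on compact sets $\Phi_N$ is a real cubic polynomial up to $O(N^{-1/4})$. Its leading coefficient is $\gamma^4t^4\int(x-\xi_0)^{-4}\hat\rho(x)dx\in[c,C]$.

For fixed real $x$, consider $\mu_N(x)=\big(\xi_0-\Omega(\mathfrak b+x/(\gamma N^{3/4}))\big)/\epsilon_N$. It is bounded by (5.2). It satisfies $\Phi_N(\mu_N(x))=x$ and, by (D), $\Im\mu_N(x)\to-\pi\rho_\tau(x)$. Interpolation at four points with distinct values of $\rho_\tau$ shows that the cubics have bounded coefficients.

Write a subsequential limit as $c_1+c_2\big((\mu-\mu_0)^3-\tau'(\mu-\mu_0)\big)$. Then $\rho_\tau(x)=\rho_{\tau'}((x-c_1)/c_2)$ for large $x$. The expansion
$$\pi\rho_\tau(x)=\tfrac{\sqrt3}2\big(x^{1/3}-\tfrac\tau3x^{-1/3}\big)+O(x^{-5/3})$$
forces $c_2=1$, $\tau'=\tau$ and $c_1=0$. Hence there is a real $\xi=\xi_0+O(N^{-1/4})$ such that
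$$\gamma N^{3/4}\big(\Phi(\xi-\epsilon_N\mu)-\mathfrak b\big)\to\theta_0'(\mu)\quad\text{locally uniformly.} \tag{5.3}$$

*Step 3: conditioning.* Given the eigenvalues $\hat\lambda_j$ of $\hat H$, the spectrum of $\gamma N^{3/4}(H-\mathfrak b)$ has the law of the spectrum of $X$ in Section 2, with
$$T=\gamma^2t\sqrt N,\qquad\ell=\gamma N^{3/4}(\mathfrak b-\xi),\qquad\beta_j=(\xi-\hat\lambda_j)/\epsilon_N .$$
By Step 1, with probability tending to one, $|\beta_j|\asymp N^{1/4}$ and exactly $k_N$ of the $\beta_j$ are positive. With $\omega=\xi-\epsilon_N\mu$,
$$(\theta_0^X)'(\mu)=\gamma N^{3/4}\Big(\omega-\frac tN\operatorname{Tr}(\hat H-\omega)^{-1}-\mathfrak b\Big).$$
By (L2), this differs from the left side of (5.3) by $O(N^{-1/4+\varepsilon})$. Proposition 2.2 applies to every sequence of realizations in these events, which proves the claim. ∎

### General entries

As at a regular edge [EYY], it is enough to match two moments. Let $H^G=A+W^G$, where $W^G$ is an independent Gaussian matrix whose entries have the same real covariances as those of $W$. Fix
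$$\varepsilon=\tfrac1{100},\qquad\eta=N^{-3/4-2\varepsilon},\qquad\eta_1=N^{-3/4+\varepsilon}.$$
Define the smoothed counting function
$$L(E+iy)=-\frac1\pi\Im\operatorname{Tr}\log(H-E-iy)=\sum_i\Big(\frac12-\frac1\pi\arctan\frac{\lambda_i-E}y\Big).$$

**Lemma 5.2.** *Let $\omega_1,\dots,\omega_k$ satisfy $\omega_l=\mathfrak b+O(N^{-3/4})$ and $\Im\omega_l\ge\eta$. Let $f$ and its derivatives up to order five be bounded uniformly in $N$. Then the expectations of $\mathcal F=f(L(\omega_1),\dots,L(\omega_k))$ for $H$ and for $H^G$ differ by $o(1)$.*

*Proof.* The matrices $H_\alpha=A+\sqrt\alpha\,W+\sqrt{1-\alpha}\,W^G$ satisfy (A)–(D) uniformly in $\alpha\in[0,1]$. For a unit vector $x$, put $G_{xx}=\langle x,Gx\rangle$. We have $|\partial_yG_{xx}(E+iy)|\le y^{-1}\Im G_{xx}(E+iy)$, and $y\Im G_{xx}(E+iy)$ increases with $y$. So for $\eta\le y\le\eta_1$,
$$|G_{xx}(E+iy)-G_{xx}(E+i\eta_1)|\le\frac{\eta_1}\eta\Im G_{xx}(E+i\eta_1).$$
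By (L1) and polarization, at each point $\omega_l$ or $\bar\omega_l$, with probability $1-O(N^{-K})$,
$$|\langle x,(G-\operatorname{diag}\mathsf m)x'\rangle|\le C\delta_N\|x\|\|x'\|,\qquad\delta_N=N^{-1/4+4\varepsilon}. \tag{5.4}$$
The exceptional events are negligible because $\|G\|\le\eta^{-1}$.

Apply the cumulant expansion to $\frac d{d\alpha}\mathbb E\mathcal F(H_\alpha)$. The second order terms cancel. For each pair $i\le j$ there remain terms $c_{ij}N^{-n/2}\,\mathbb E\,\partial^n\mathcal F$ with $n=3,4$, and a remainder of order five. Here the $c_{ij}$ are bounded and deterministic, and each $\partial$ is a derivative in $H_{ij}$ or $H_{ji}$.

Every derivative of $L(\omega)$ is a combination of differences between a monomial in $G_{ii},G_{ij},G_{ji},G_{jj}$ at $\omega$ and the same monomial at $\bar\omega$. By (5.4) it is $O(\delta_N)$. The fourth order terms therefore sum to $O(\delta_N)$.

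By the resolvent identity, the entries of $G$ stay bounded when $H_{ij}$ is changed by $O(N^{-1/2+\varepsilon})$. So the remainders sum to $O(N^{-1/2})$. The same bound holds for the third order terms with $i=j$.

For $i<j$, each term of $\partial^3\mathcal F$ is a derivative of $f$ times three resolvent entries, in which each of $i,j$ appears three times. If all three entries are off-diagonal, the term is $O(\delta_N^3)$. Otherwise, up to transposition and with possibly different spectral parameters, the product is
$$G_{ii}G_{ij}G_{jj}=G_{ii}G_{ij}\mathsf m_j+\mathsf m_iG_{ij}(G_{jj}-\mathsf m_j)+O(\delta_N^3).$$
By (5.4), the sums $\sum_{j>i}c_{ij}G_{ij}\mathsf m_j$ at fixed $i$ and $\sum_{i<j}c_{ij}\mathsf m_iG_{ij}$ at fixed $j$ are $O(\sqrt N\delta_N)$. The third order terms thus contribute $O(\delta_N+\sqrt N\delta_N^3)=o(1)$. ∎

*End of the proof of Theorem 1.1.* For $E=\mathfrak b+s/(\gamma N^{3/4})$, put
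$$\tilde h_N(s)=2L(E+i\eta)-L(E+2i\eta)-k_N,\qquad e_N(s)=L(E+\eta+i\eta)-L(E-\eta+i\eta).$$
The terms of order $\eta/(\lambda_i-E)$ cancel in $\tilde h_N$. Therefore
$$|\tilde h_N(s)-h_N(s)|\le Ce_N(s),\qquad e_N(s)\asymp\sum_i\frac{\eta^2}{(\lambda_i-E)^2+\eta^2}.$$

Consider first $H^G$. By Proposition 5.1 and the continuity of $h$ in probability, the probability of finding an eigenvalue within $\delta N^{-3/4}$ of $E$ tends to zero as $N\to\infty$ and then $\delta\to0$. If there is no such eigenvalue, (L1) gives
$$e_N(s)\le C\delta^{-2}N^{-4\varepsilon}\,\eta_1\Im\operatorname{Tr}G(E+i\eta_1)\le C\delta^{-2}N^{-2\varepsilon}.$$
So for $H^G$ we have $e_N\to0$ in probability and $\tilde h_N\to h$. Lemma 5.2 transfers both statements to $H$. Hence $h_N\to h$ for $H$.

Finally, $\gamma N^{3/4}(\lambda_{k_N+j}-\mathfrak b)\le s$ if and only if $h_N(s)\ge j$, which gives the convergence of the labelled eigenvalues. The contour integral in the theorem equals $\sum_{n<j}\mathbb P(h(s)=n)$. ∎

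## 6 Appendix

### 6.1 The Airy parametrix

Near $2i$, define the conformal coordinate $\xi$ by $\varphi=\frac43\xi^{3/2}$, with $\arg\xi=\frac23(\arg\varphi-2\pi)$. On the right side of the segment, $\arg\varphi\in[3\pi/4,\pi]$. Together with (4.3), this shows that the segment, the first ray and the second ray lie within $\pi/4$ of the directions $\arg\xi=-2\pi/3$, $0$ and $2\pi/3$.

Let $y_k(\xi)=e^{2\pi ik/3}\operatorname{Ai}(e^{2\pi ik/3}\xi)$, so that $y_0+y_1+y_2=0$. In the three sectors, counted anticlockwise from the segment, let $\mathcal A$ have first row
$$(y_1,-y_0),\qquad(-y_2,-y_0),\qquad(-y_2,y_1),$$
and let its second row be the $\xi$-derivative of the first. Then $\mathcal A$ has the jumps of $\Psi$. The expansions of $\operatorname{Ai}$ and $\operatorname{Ai}'$, whose first coefficients are $5/72$ and $-7/72$, give
$$\mathcal A=\frac{\xi^{-\sigma_3/4}}{2\sqrt\pi}M_0\Big(I-\frac{\sigma_3+6i\sigma_1}{36\varphi}+O(\varphi^{-2})\Big)e^{\varphi\sigma_3/2},\qquad M_0=\begin{pmatrix}i&-1\\i&1\end{pmatrix}.$$
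The matrices $\xi^{-\sigma_3/4}M_0$ and $U_\infty$ have the same jump and at most fourth root singularities. So $U_\infty M_0^{-1}\xi^{\sigma_3/4}$ is analytic in the disc. Set
$$P=2\sqrt\pi\,U_\infty M_0^{-1}\xi^{\sigma_3/4}\mathcal A\,e^{-\varphi\sigma_3/2},$$
and $P(\zeta)=\overline{P(\bar\zeta)}$ near $-2i$. Formula (4.5) follows from (4.4).

### 6.2 Computations for equation (4.6)

Outside the discs, $(U^{-1}U')_{11}=\frac12\operatorname{Tr}(U_\infty\sigma_3U_\infty^{-1}R^{-1}R')$. Let $Q$ be the polynomial part of $\Lambda(3\kappa\zeta^2-12\zeta)U_\infty\sigma_3U_\infty^{-1}$. By (4.4),
$$Q'=6\Lambda\big((\kappa\zeta-2)\sigma_3+\kappa\sigma_1\big).$$
Up to $O(\Lambda^{-1})$, the contribution to (4.6) is
$$[\zeta^{-1}]\tfrac12\operatorname{Tr}\big(Q\,(R^{(1)})'\big)=-\sum_\pm\operatorname*{Res}_{\zeta=\pm2i}\tfrac12\operatorname{Tr}(Q'\Delta).$$
The term at $2i$ equals
$$\frac23\operatorname*{Res}_{\zeta=2i}\frac{\kappa(\zeta^2-6i\zeta+2)-2\zeta+24i}{(\zeta^2+4)^2(\kappa\zeta-4)}=-\frac{2\kappa+3i}{12(\kappa+2i)}.$$
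The term at $-2i$ is its complex conjugate. Their sum is $-\dfrac{\kappa^2+3}{3(\kappa^2+4)}$.
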